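# How Many Natural Identifiers Does a Privacy Audit Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural identifiers (NIDs) let an auditor test a differential privacy (DP) claim after training, by ranking each of $m$ random strings in the training data among $c$ candidates. Candidates are free, but NIDs are scarce. We determine how many independent, uniform NIDs are needed to refute a claim of $(\varepsilon-\Delta)$-DP about an $\varepsilon$-DP mechanism, when the mechanism is as favorable to the auditor as possible. We first consider *conditionally valid* audits, which keep their error guarantee given the output. This class contains every valid test of the ranks. For $c=2$, we prove that no such audit of any mechanism beats the binomial test on randomized response. For general $c$, we show that $\Theta(1/\Delta^2)$ NIDs are needed as $\Delta\to0$ and find the leading constant. Once $c$ exceeds about $e^\varepsilon+1$, further candidates reduce this constant by less than 3%. We then show that the barrier comes from conditioning. For fixed $\varepsilon$ and even $c$, we construct an artificial mechanism on which an unconditionally valid audit needs only $O(1/\Delta)$ NIDs, while conditionally valid audits have almost no power. The order $1/\Delta$ is optimal.

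## 1 Introduction

One-run audits certify a lower bound on the privacy parameter of a training algorithm from a single model (Steinke et al., 2023). Rossi et al. (2026) made these audits *post hoc*. They treat hashes, wallet addresses and other NIDs already present in the data as canaries, and rank each one against $c-1$ generated identifiers (GIDs). They observe that a larger cardinality $c$ often tightens the audit, and argue that it lowers the sample complexity.

However, the auditor cannot create more NIDs, and the DP experiments of Rossi et al. use only 197 of them. It therefore matters how much can be gained from more GIDs or from a better test. Existing tightness results concern the number of correct guesses. They leave open whether another statistic could exploit dependence between identifiers in some mechanism and need far fewer samples.

We answer this question for pure DP and independent, uniform NIDs. Let $\varepsilon_0$ be the claimed parameter and let the mechanism be $\varepsilon$-DP, with $\varepsilon=\varepsilon_0+\Delta$. Our contributions are as follows:

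1. **An exact limit for two candidates.** Among all $\varepsilon$-DP mechanisms and all conditionally valid audits, randomized response with the binomial test has the greatest power, for every $m$ (Theorem 1).
2. **A sharp constant for every cardinality.** As $\Delta\to0$, the best conditionally valid audit of the best mechanism needs $(1+o(1))(z_\beta+z_\gamma)^2/(\sigma_c\Delta)^2$ NIDs. Here $z_\beta,z_\gamma$ are the normal quantiles of the two error probabilities, and $\sigma_c\le1/2$ is explicit (Theorem 2 and Corollary 1).
3. **A quadratic improvement without conditioning.** For fixed $\varepsilon$, even cardinalities and small $\Delta$, there is a mechanism that can be audited with both errors at most $\beta$ from $O(\log(1/\beta)/\Delta)$ NIDs (Theorem 3). No mechanism and audit achieve a smaller order (Theorem 4).

## 2 Background

**Differential Privacy.** Write $M(t\mid s)$ for the probability that a mechanism $M$ outputs $t$ on input $s$. Two inputs are *neighbors* if they differ in one coordinate. $M$ is $(\varepsilon,\delta)$-DP if $M(E\mid s)\le e^\varepsilon M(E\mid s')+\delta$ for all neighbors $s,s'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$ (Dwork et al., 2006).

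**Auditing by Counting.** Steinke et al. (2023, Proposition 5.1) show that, given the output of an $\varepsilon$-DP mechanism, the number of correctly guessed input bits is stochastically dominated by a binomial variable. Mahloujifar et al. (2024) allow more candidates and audit $f$-DP. Rossi et al. (2026, Theorem 1) count the NIDs ranked in the top $r$, and bound the success probability by $re^\varepsilon/(c-1+e^\varepsilon)$. A sharper bound follows from Swanberg et al. (2025, Theorem 3.2). With $r+l$ equally likely candidates, the top-$r$ count given the output is dominated by $\mathrm{Bin}(m,p_{r,l}(\varepsilon))$, where
$$p_{r,l}(\varepsilon)=\frac{re^\varepsilon}{re^\varepsilon+l}.\tag{1}$$

**Limitations of Existing Analyses.** The closest lower bounds are those of Keinan et al. (2025). They characterize the best guessing accuracy for a given mechanism, and the mechanisms for which guessing is asymptotically tight. Xiang et al. (2025) compare error counts with those of independent channels. The bounds of Swanberg et al. require a success metric that is a sum over records. We allow any function of the identifiers and the output. To our knowledge, neither a sharp sample complexity for such tests nor an audit with error $O(1/m)$ from independent canaries was known.

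## 3 Audits with Natural Identifiers

### 3.1 Formalizing Audits

We use the model of Rossi et al. (2026, Theorem 1). The candidate sets $V_1,\dots,V_m$ are fixed, with $2\le|V_i|\le c$. The vector of NIDs $S$ is uniform on $\Omega=V_1\times\dots\times V_m$, and $T=M(S)$ lies in a finite set $\mathcal T$ with $|\mathcal T|\ge2$. The output may be a list of rankings or an entire model. Taking $V_i$ to be the whole identifier space represents an auditor with unlimited GIDs. Throughout, $\varepsilon_0>0$, $\Delta>0$ and $\beta\in(0,1)$.

An *audit* is a function $\phi:\Omega\times\mathcal T\to[0,1]$, which gives the probability of rejecting the claim of $\varepsilon_0$-DP. Its *power* on $M$ is $\mathrm{Pow}(\phi,M)=\mathbb E\,\phi(S,M(S))$. A lower confidence bound $\hat\varepsilon$ gives the audit $\mathbb 1[\hat\varepsilon>\varepsilon_0]$.

**Definition 1.** An audit is *valid* at level $\beta$ if $\mathrm{Pow}(\phi,M_0)\le\beta$ for every $\varepsilon_0$-DP mechanism $M_0:\Omega\to\mathcal T$. It is *conditionally valid* at level $\beta$ if $\mathbb E[\phi(S,t)\mid M_0(S)=t]\le\beta$ for every such $M_0$ and every $t$ in its support.

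### 3.2 Which Audits Are Conditionally Valid

Call $f:\Omega\to[0,\infty)$ *$\varepsilon$-smooth* if $f(s)\le e^\varepsilon f(s')$ for all neighbors $s,s'$. A mechanism is $\varepsilon$-DP exactly when each $M(t\mid\cdot)$ is $\varepsilon$-smooth. In that case every posterior of $S$ is $\varepsilon$-smooth too.

**Lemma 1.** *(a) An audit is conditionally valid if and only if $\sum_s\nu(s)\phi(s,t)\le\beta$ for every $t$ and every $\varepsilon_0$-smooth distribution $\nu$.*

*(b) Suppose that $\mathcal T$ consists of all tuples of rankings of $V_1,\dots,V_m$, and that $\phi$ depends only on the vector of ranks of the NIDs. If $\phi$ is valid, then it is conditionally valid.*

The proof is in Appendix A.1. The pure DP audits of Steinke et al. and Rossi et al. are conditionally valid by the statements of their theorems. Their versions for $\delta>0$ reject less often, so they also satisfy Definition 1.

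## 4 Limits of Conditionally Valid Audits

We begin with two candidates, where the answer is exact.

**Theorem 1.** *Let $c=2$, $p=e^\varepsilon/(1+e^\varepsilon)$ and $p_0=e^{\varepsilon_0}/(1+e^{\varepsilon_0})$. The maximum of $\mathrm{Pow}(\phi,M)$ over all output sets, all $\varepsilon$-DP mechanisms and all conditionally valid audits of level $\beta$ equals the power of the most powerful level-$\beta$ test of $\mathrm{Bin}(m,p_0)$ against $\mathrm{Bin}(m,p)$. It is attained by counting correct guesses under randomized response.*

For general $c$, let $\Phi$ be the standard normal distribution function, put $z_\beta=\Phi^{-1}(1-\beta)$, and define
$$\sigma_c^2=\max\left\{\frac{rl\,e^{\varepsilon_0}}{(re^{\varepsilon_0}+l)^2}\;:\;r,l\in\mathbb Z_{\ge1},\ r+l\le c\right\}\le\frac14 .$$

**Theorem 2.** *Let $\Delta\le1/16$. For all $m$, $c$ and $\varepsilon_0$, every $\varepsilon$-DP mechanism and every conditionally valid audit of level $\beta$ satisfy*
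$$\mathrm{Pow}(\phi,M)\le\Phi\!\left(e^{2\sqrt\Delta}\,\sigma_c\,\Delta\sqrt m-z_\beta\right)+\sqrt\Delta .$$

**Corollary 1.** *Fix $c$, $\varepsilon_0$ and $\beta,\gamma\in(0,1/2)$. Let $m^*$ be the least $m$ for which some candidate sets of size at most $c$, some $\varepsilon$-DP mechanism and some conditionally valid audit of level $\beta$ give power at least $1-\gamma$. As $\Delta\to0$,*
$$m^*=(1+o(1))\,\frac{(z_\beta+z_\gamma)^2}{\sigma_c^2\,\Delta^2}.$$

These bounds hold even if the audit is tailored to the mechanism and has unlimited computation.

The proofs, in Appendix A, turn an arbitrary $\varepsilon$-smooth posterior into an $\varepsilon_0$-smooth one by clipping it along each coordinate in turn. Each step moves $O(\Delta)$ mass, so the triangle inequality gives only a distance of $O(m\Delta)$. We show that the steps accumulate like independent observations, which gives $O(\Delta\sqrt m)$.

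**Higher Cardinality Saturates.** If $c\le e^{\varepsilon_0}+1$, all the odds $re^{\varepsilon_0}/l$ are at least one. The best choice is then $(r,l)=(1,c-1)$, and
$$\frac1{\sigma_c^2}=\frac{e^{\varepsilon_0}}{c-1}+2+\frac{c-1}{e^{\varepsilon_0}}.$$
In this range, the top-1 audit of randomized response studied by Rossi et al. is asymptotically optimal among all mechanisms and conditionally valid audits.

If $c\ge e^{\varepsilon_0}+1$, take $r=1$. One of $l=\lfloor e^{\varepsilon_0}\rfloor$ and $l=\lceil e^{\varepsilon_0}\rceil$ gives odds in $[2^{-1/2},2^{1/2}]$, so $\sigma_c^2\ge3\sqrt2-4>0.97/4$. All further GIDs together therefore lower the leading constant by less than 3%.

| | $c=2$ | $c=8$ | $c=32$ | $c=128$ | $c\to\infty$ |
|---|---|---|---|---|---|
| $\varepsilon_0=1$ | 5.09 | 4.01 | 4.00 | 4.00 | 4 |
| $\varepsilon_0=5$ | 150 | 23.2 | 7.00 | 4.02 | 4 |
| $\varepsilon_0=8$ | 2983 | 428 | 98.2 | 25.5 | 4 |

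*Table 1: The factor $1/\sigma_c^2$ in the required number of NIDs.*

This saturation is consistent with the sample complexity analysis of Rossi et al., in which the *accuracy* concentrates within $\Theta((mc)^{-1/2})$ for fixed $r$ and $\varepsilon$. The derivative of the accuracy with respect to $\varepsilon$ is then only $\Theta(1/c)$, so the narrower margin does not give a narrower interval for $\varepsilon$.

**Approximate DP.** The limits persist when the audited mechanism has a small $\delta$.

**Proposition 1.** *If $M$ is only $(\varepsilon,\delta)$-DP, the upper bounds of Theorems 1 and 2 hold after adding $m(c-1)\delta/(1+e^\varepsilon)$.*

## 5 Faster Audits without Conditioning

Section 4 might suggest that $m$ independent identifiers can never locate $\varepsilon$ more precisely than $1/\sqrt m$. This is false.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ with the following property. Let $\beta\le1/4$, $\Delta\le\varepsilon/10$ and $m\ge C\log(1/\beta)/\Delta$, and let every $|V_i|$ be even. Then there is an $\varepsilon$-DP mechanism $M$ such that, for the claim $\varepsilon_0=\varepsilon-\Delta$:*

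*(a) some valid audit of level $\beta$ has power at least $1-\beta$ on $M$;*

*(b) every conditionally valid audit of level $\beta$ has power at most $e^{C\Delta}\beta$ on $M$.*

Thus one run can certify $\varepsilon-O(1/m)$. At that precision, conditionally valid audits of the same mechanism do almost no better than rejecting at random. The audit reads one bit of each NID and uses no GIDs.

**Where the Extra Power Comes From.** A conditionally valid audit treats each output separately. It cannot use the fact that the output probabilities sum to one on *every* input, including very unlikely ones.

Our mechanism has exponentially many clusters of outputs. On a typical input, each cluster has tiny probability. However, the inputs that typically produce a cluster lie at distance $L=\Theta(m)$ from rare inputs on which that cluster is about as heavy as normalization allows. Suppose an $(\varepsilon-\Delta)$-DP mechanism behaved similarly on typical inputs. Group privacy would force $e^{\Delta L}$ times more probability onto the cluster at the rare inputs, which is impossible once $\Delta L$ is large. Appendix B gives the construction. It combines the exponential mechanism (McSherry & Talwar, 2007), a packing argument (Hardt & Talwar, 2010) and a random covering.

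**The Linear Rate Is Optimal.** A short resampling argument, given in Appendix C, matches Theorem 3.

**Theorem 4.** *For all candidate sets, every $\varepsilon$-DP mechanism and every valid audit of level $\beta$,*
$$\mathrm{Pow}(\phi,M)\le\beta\exp\!\left(\frac{m\Delta}{1-e^{-\varepsilon_0}}\right).$$

In the range of Theorem 3, the least number of NIDs with which some mechanism can be audited with both errors at most $\beta$ is therefore $\Theta_\varepsilon(\log(1/\beta)/\Delta)$.

## 6 Discussion and Conclusions

For conditionally valid audits of small violations, GIDs can replace NIDs until $c$ reaches about $e^{\varepsilon_0}+1$. Beyond that point, no attack score, statistic or mechanism brings the sample complexity below $(4-o(1))(z_\beta+z_\gamma)^2/\Delta^2$. To improve the order, an audit must give up conditional validity, and so must use more than the ranks. Such audits exist, and they can reduce the order from $1/\Delta^2$ to $1/\Delta$ but no further.

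## A Proofs for Conditionally Valid Audits

Clipping is a classical way to build least favorable distributions (Huber, 1965), and comparison with Bernoulli products is familiar from optimal composition (Kairouz et al., 2015). The difficulty here is that the posterior is not a product, so each step depends on all the other coordinates.

### A.1 Proof of Lemma 1

(a) The condition is sufficient because the posteriors of an $\varepsilon_0$-DP mechanism are $\varepsilon_0$-smooth. Conversely, given $\nu$ and $t$, let $M_0$ output $t$ with probability $h(s)=\nu(s)/2$, and a fixed $t'\ne t$ otherwise. Since $h\le1/2$, neighbors satisfy
$$h(s')-h(s)\le(e^{\varepsilon_0}-1)h(s)\le(e^{\varepsilon_0}-1)(1-h(s')).$$
Hence $1-h$ is $\varepsilon_0$-smooth and $M_0$ is $\varepsilon_0$-DP. Its posterior at $t$ is $\nu$.

(b) For each $t$, the map $s\mapsto\mathrm{rank}(t,s)$ is a bijection from $\Omega$ onto the rank vectors, and it preserves neighbors in both directions. Let $\nu$ be an $\varepsilon_0$-smooth distribution on rank vectors. Then
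$$M_0(t\mid s)=\nu(\mathrm{rank}(t,s))\Big/\prod_i(|V_i|-1)!$$
is an $\varepsilon_0$-DP mechanism whose rank vector has law $\nu$. Validity against these mechanisms is the condition in (a). ∎

### A.2 Clipping

Fix a level $\eta>0$. For a nonnegative vector $b$, define
$$\mathrm{clip}(b)_x=\min\{\max\{b_x,\tau\},\,e^\eta\tau\},$$
where $\tau\ge0$ is chosen so that $\mathrm{clip}(b)$ and $b$ have the same sum. Such a $\tau$ exists by continuity. Every entry is nondecreasing in $\tau$, so the result does not depend on which $\tau$ is chosen.

A *line in direction $i$* is a subset of $\Omega$ obtained by fixing all coordinates except the $i$th. Let $\mathsf C_i$ apply clip on every such line. A function is *smooth in direction $i$* if the smoothness inequality holds on these lines.

**Lemma 2.** *For all $f,g:\Omega\to[0,\infty)$:*

*(a) $\mathsf C_if$ has the same sum as $f$ and is $\eta$-smooth in direction $i$.*

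*(b) For any $\xi\ge0$ and $j\ne i$, if $f$ is $\xi$-smooth in direction $j$, then so is $\mathsf C_if$.*

*(c) $\|\mathsf C_if-\mathsf C_ig\|_1\le\|f-g\|_1$.*

*Proof.* Part (a) holds by definition.

Next we show that clip is monotone. Let $E(\tau,b)$ be the sum of the entries clipped at threshold $\tau$, minus the sum of $b$. It is nondecreasing in $\tau$ and nonincreasing in each $b_x$. Let $b\le\tilde b$ have thresholds $\tau$ and $\tilde\tau$. If $\tau>\tilde\tau$, then
$$0=E(\tilde\tau,\tilde b)\le E(\tilde\tau,b)\le E(\tau,b)=0,$$
so $\tilde\tau$ is also a threshold for $b$. We may thus assume $\tau\le\tilde\tau$, which gives $\mathrm{clip}(b)\le\mathrm{clip}(\tilde b)$.

Clip also commutes with positive scaling. Hence $b\le e^\xi\tilde b$ implies $\mathrm{clip}(b)\le e^\xi\,\mathrm{clip}(\tilde b)$. Applying this to two parallel lines that differ only in coordinate $j$ proves (b).

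Part (c) is the argument of Crandall & Tartar (1980). For any $b$ and $\tilde b$, monotonicity gives
$$(\mathrm{clip}(b)-\mathrm{clip}(\tilde b))_+\le\mathrm{clip}(b\vee\tilde b)-\mathrm{clip}(\tilde b),$$
and the right side sums to $\sum_x(b_x-\tilde b_x)_+$. Exchange $b$ and $\tilde b$, and add. ∎

Now fix an output $t$ with an $\varepsilon$-smooth posterior $\mu$. Take $\eta=\varepsilon_0$, and set $\nu_0=\mu$ and $\nu_i=\mathsf C_i\nu_{i-1}$. By Lemma 2, every $\nu_i$ is an $\varepsilon$-smooth distribution, and hence positive, and $\nu_m$ is $\varepsilon_0$-smooth. Lemma 1 then gives, for every $\lambda>0$,
$$\sum_s\mu(s)\phi(s,t)\le\lambda\beta+\sum_s(\mu(s)-\lambda\nu_m(s))_+.\tag{2}$$
We bound the right side uniformly in $\mu$. Averaging over $t$ then bounds the power.

### A.3 Proof of Theorem 1

Let $F:(0,\infty)^2\to\mathbb R$ be convex and homogeneous of degree one, and hence subadditive. Define
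$$F^+(a,b)=F(pa,p_0b)+F((1-p)a,(1-p_0)b).$$
Then $F^+$ is also convex and homogeneous, and $F^+\ge F$. We claim that for positive $\varepsilon$-smooth $a,b\in\mathbb R^2$ and $b'=\mathrm{clip}(b)$,
$$\sum_xF(a_x,b'_x)\le\sum_xF^+(a_x,b_x).\tag{3}$$

This is clear if $b'=b$. Otherwise, assume by symmetry that $b_1>e^{\varepsilon_0}b_2$. Write $a=A(u,1-u)$ and $b=B(v,1-v)$. Then $u\le p$, $v>p_0$ and $b'=B(p_0,1-p_0)$. The function
$$G(y,z)=F(Ay,Bz)+F(A(1-y),B(1-z))$$
is convex, and it takes its minimum value $F(A,B)$ whenever $y=z$. The left side of (3) is $G(u,p_0)$. There are two cases.

- If $u\le p_0$, then $p_0$ lies between $u$ and $v$. So $G(u,p_0)\le G(u,v)=\sum_xF(a_x,b_x)\le\sum_xF^+(a_x,b_x)$.
- If $u>p_0$, then $u$ lies between $p_0$ and $p$. So $G(u,p_0)\le G(p,p_0)=F^+(A,B)\le\sum_xF^+(a_x,b_x)$.

This proves (3). Summing over the lines in direction $i$ gives $\sum_sF(\mu,\nu_i)\le\sum_sF^+(\mu,\nu_{i-1})$. Iterating from $i=m$ down to $i=1$ and using homogeneity, we obtain
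$$\sum_sF(\mu(s),\nu_m(s))\le\sum_{x\in\{0,1\}^m}F(P(x),P_0(x)),$$
where $P=\mathrm{Bernoulli}(p)^m$ and $P_0=\mathrm{Bernoulli}(p_0)^m$.

Let $\psi$ be the randomized Neyman–Pearson test of $P_0$ against $P$ with size $\beta$, and let $\lambda$ be its likelihood ratio threshold. For $F(a,b)=(a-\lambda b)_+$, the last sum equals $\mathbb E_P\psi-\lambda\beta$. By (2), the power is at most $\mathbb E_P\psi$.

For attainment, note that $\psi$ is a nondecreasing function of the number of ones. Applied to the number of correct guesses, it is conditionally valid by (1) with $r=l=1$. On $\varepsilon$-DP randomized response its power is $\mathbb E_P\psi$. ∎

### A.4 Proof of Theorem 2

Let $F(a,b)=b\,\Psi(a/b)$, with $\Psi$ twice continuously differentiable, and put $\kappa(z)=e^{2z}\Psi''(e^z)$. Call $F$ *$K$-regular* if $\kappa>0$ and $\log\kappa$ is $K$-Lipschitz. We first show that one clipping step has only a second-order cost.

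**Lemma 3.** *Let $F$ be $K$-regular with $K\ge2$. Let $a,b$ be positive $\varepsilon$-smooth vectors on a line of size at most $c$, and let $b'=\mathrm{clip}(b)$ at level $\varepsilon_0$. With $z_x=\log(a_x/b_x)$,*
$$\sum_x\big[F(a_x,b'_x)-F(a_x,b_x)\big]\le\tfrac12e^{3K\Delta}\sigma_c^2\Delta^2\sum_xb_x\kappa(z_x).$$

*Proof.* Assume $b'\ne b$. The sum is preserved, so both $\mathrm{Hi}=\{x:b_x>e^{\varepsilon_0}\tau\}$ and $\mathrm{Lo}=\{x:b_x<\tau\}$ are nonempty. Smoothness of $b$ then places all its entries in $[e^{-\Delta}\tau,e^\varepsilon\tau]$. With $z'_x=\log(a_x/b'_x)$, it follows that $|z'_x-z_x|\le\Delta$.

Put $z_*=\log(\min_xa_x/\tau)$ and $I=[z_*,z_*+\Delta]$. Smoothness of $a$ gives
$$z_x<z'_x\le z_*+\Delta\ \text{ on Hi},\qquad z_x>z'_x\ge z_*\ \text{ on Lo}.\tag{4}$$

Let $\chi(z)=e^z\Psi'(e^z)-\Psi(e^z)$. Then $\partial_bF(a,b)=-\chi(\log(a/b))$ and $\chi'=\kappa$. Since $\sum_x(b_x-b'_x)=0$, for every $\theta\in I$ the quantity to be bounded equals $\sum_xR_x$, where
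$$R_x=\int_{b'_x}^{b_x}\big(\chi(\log(a_x/w))-\chi(\theta)\big)\,dw=\int_{z_x}^{z'_x}\big(\chi(z)-\chi(\theta)\big)\,b'_xe^{z'_x-z}\,dz .$$
Let $\bar\kappa=\max_I\kappa$. Because $\chi$ is increasing, only $z\in[\theta,z'_x]$ contributes positively on Hi, and only $z\in[z'_x,\theta]$ does so on Lo. By (4), these intervals lie in $I$. Hence
$$R_x\le\tfrac12e^\Delta\bar\kappa\,b'_x(z'_x-\theta)_+^2\ \text{ on Hi},\qquad R_x\le\tfrac12\bar\kappa\,b'_x(\theta-z'_x)_+^2\ \text{ on Lo}.$$

In particular, $R_x\le0$ outside the set $X=\{x\in\mathrm{Hi}\cup\mathrm{Lo}:z'_x\in I\}$, and we may assume $X\neq\emptyset$. Let $X$ have $r$ points in Hi and $l$ points in Lo. The points in Hi carry the fraction $q=re^{\varepsilon_0}/(re^{\varepsilon_0}+l)$ of the $b'$-mass of $X$. We have $q(1-q)\le\sigma_c^2$, including when $r$ or $l$ is zero. Choosing $\theta=z_*+q\Delta$ gives
$$\sum_xR_x\le\tfrac12e^\Delta\bar\kappa\,\Delta^2\big[q(1-q)^2+(1-q)q^2\big]\sum_{x\in X}b'_x\le\tfrac12e^\Delta\sigma_c^2\Delta^2\sum_{x\in X}\bar\kappa\,b'_x .$$
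For $x\in X$, we have $b'_x\le e^\Delta b_x$. Also $z_x$ is within $2\Delta$ of every point of $I$, so $\bar\kappa\le e^{2K\Delta}\kappa(z_x)$. The lemma follows from $2K+2\le3K$. ∎

We now absorb this cost by Gaussian smoothing, as in Lindeberg's proof of the central limit theorem. Let $K=\Delta^{-1/2}\ge4$ and $F_0(a,b)=(a^K+(\lambda b)^K)^{1/K}$. Since $(1+y^K)^{1/K}\le1+y/K$ on $[0,1]$,
$$\lambda b+(a-\lambda b)_+\le F_0(a,b)\le\lambda b+(a-\lambda b)_++a/K.\tag{5}$$
Direct differentiation gives
$$\kappa_0(z)=(K-1)\lambda^Ke^{Kz}(e^{Kz}+\lambda^K)^{1/K-2}.$$
Its logarithmic derivative lies in $[1-K,K]$, so $F_0$ is $K$-regular.

For $u\ge0$, let $Y_u\sim\mathcal N(-u/2,u)$ and $F_u(a,b)=\mathbb E\,F_0(ae^{Y_u},b)$. Then $\kappa_u(z)=\mathbb E\,\kappa_0(z+Y_u)$, so $F_u$ is also $K$-regular. The function $g_u(z)=F_u(e^z,1)$ solves $\partial_ug_u=\frac12(g_u''-g_u')=\frac12\kappa_u$. Therefore
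$$\partial_uF_u(a,b)=\tfrac12\,b\,\kappa_u(\log(a/b)).$$

Set $v=e^{4\sqrt\Delta}\sigma_c^2\Delta^2$. Since $\Delta\le1/16$, we have $v\le e\Delta^2/4$. Thus for $0\le w\le v$, we get $\mathbb E|Y_w|\le\sqrt v+v/2\le\Delta$. By Jensen's inequality and $K\Delta=\sqrt\Delta$,
$$\kappa_{u+w}(z)=\mathbb E\,\kappa_u(z+Y_w)\ge\kappa_u(z)\,\mathbb E\,e^{-K|Y_w|}\ge e^{-\sqrt\Delta}\kappa_u(z).$$
Integrating over $w$ yields
$$F_{u+v}(a,b)-F_u(a,b)\ge\tfrac12e^{3\sqrt\Delta}\sigma_c^2\Delta^2\,b\,\kappa_u(\log(a/b)).$$

Together with Lemma 3 on each line, this gives $\sum_sF_u(\mu,\nu_i)\le\sum_sF_{u+v}(\mu,\nu_{i-1})$. Iterating,
$$\sum_sF_0(\mu,\nu_m)\le\sum_sF_{mv}(\mu,\mu)=F_{mv}(1,1).$$
Write $Y=Y_{mv}$. By (5) and $\mathbb E\,e^Y=1$,
$$\sum_s(\mu(s)-\lambda\nu_m(s))_+\le\mathbb E(e^Y-\lambda)_++\sqrt\Delta .$$
Choose $\lambda$ so that $\mathbb P[e^Y>\lambda]=\beta$. Then
$$\lambda\beta+\mathbb E(e^Y-\lambda)_+=\mathbb E\big[e^Y\mathbb 1[e^Y>\lambda]\big]=\Phi(\sqrt{mv}-z_\beta),$$
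and (2) completes the proof. ∎

### A.5 Proof of Corollary 1

The lower bound follows from Theorem 2.

For the upper bound, let $(r,l)$ attain $\sigma_c^2$ and take $|V_i|=r+l$. Independently for each $i$, output a ranking $t_i$ with probability proportional to $\exp(\varepsilon\,\mathbb 1[\mathrm{rank}(t_i,s_i)\le r])$. The normalizer does not depend on $s_i$, so this mechanism is $\varepsilon$-DP. Its top-$r$ count has law $\mathrm{Bin}(m,p_{r,l}(\varepsilon))$.

Reject when the count exceeds the $(1-\beta)$-quantile of $\mathrm{Bin}(m,p_{r,l}(\varepsilon_0))$. By (1), this audit is conditionally valid. At $\varepsilon_0$ we have $p'_{r,l}=p_{r,l}(1-p_{r,l})=\sigma_c^2$. So for fixed $h>0$ and $m=\lceil h^2/\Delta^2\rceil$, the central limit theorem shows that the power tends to $\Phi(\sigma_ch-z_\beta)$. This exceeds $1-\gamma$ whenever $h>(z_\beta+z_\gamma)/\sigma_c$. ∎

### A.6 Proof of Proposition 1

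Clip at level $\eta=\varepsilon$. Let $f_t=M(t\mid\cdot)$ and $\tilde f_t=\mathsf C_m\cdots\mathsf C_1f_t$. By Lemma 2, $\tilde f_t$ is $\varepsilon$-smooth and has the same sum as $f_t$. Lemma 2(c) and the triangle inequality give
$$\|f_t-\tilde f_t\|_1\le\sum_i\|f_t-\mathsf C_if_t\|_1 .$$

Fix a line in direction $i$, and suppose that clipping $f_t$ on it moves mass $w_t>0$ from Hi to Lo. Then
$$\sum_{x\in\mathrm{Hi},\,y\in\mathrm{Lo}}\big(f_t(x)-e^\varepsilon f_t(y)\big)=\big(|\mathrm{Lo}|+e^\varepsilon|\mathrm{Hi}|\big)w_t\ge(1+e^\varepsilon)w_t .$$
For each ordered pair $x\ne y$ on the line, DP gives $\sum_t(f_t(x)-e^\varepsilon f_t(y))_+\le\delta$. Hence $\sum_tw_t\le|V_i|(|V_i|-1)\delta/(1+e^\varepsilon)$.

There are $|\Omega|/|V_i|$ lines in direction $i$. So the joint laws $f_t(s)/|\Omega|$ and $\tilde f_t(s)/|\Omega|$ are within total variation distance $m(c-1)\delta/(1+e^\varepsilon)$. The second law has $\varepsilon$-smooth posteriors, which is all that the upper bounds in A.3 and A.4 use. ∎

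## B Proof of Theorem 3

All constants in this appendix depend only on $\varepsilon$. The hypotheses give $m\ge(10C/\varepsilon)\log(1/\beta)$. By increasing $C$, we may assume that $m$ and $m/\log(1/\beta)$ exceed any given constant.

**Reduction to Bits.** Split each $V_i$ into two equal halves. Our mechanism and audit use only the bit that indicates the half. Averaging an $\varepsilon_0$-DP mechanism over the halves gives an $\varepsilon_0$-DP mechanism on bits with the same rejection probability. Also, a smooth distribution on bits lifts to a smooth distribution on $\Omega$. We may therefore take $\Omega=\{0,1\}^m$.

### B.1 Counting Types

Let $\alpha=1/(1+e^{3\varepsilon/4})$. For a small constant $\rho>0$, set
$$k=\lfloor\rho m\rfloor,\quad k'=m-k,\quad j_1=\lfloor\alpha k\rfloor,\quad j_2=\lfloor(1-\alpha)k'\rfloor,\quad D=\lfloor\rho^2m\rfloor .$$
Let $x\in\{0,1\}^m$ and let $J\subseteq[m]$ have size $k$. The *type* of $(x,J)$ is $(n_1,n_2)$, the numbers of ones of $x$ inside and outside $J$. Its distance from the target type is
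$$d=d(x,J)=|n_1-j_1|+|n_2-j_2|.$$
Every $x$ of weight $n_1+n_2$ belongs to exactly
$$N(n_1,n_2)=\binom{n_1+n_2}{n_1}\binom{m-n_1-n_2}{k-n_1}$$
pairs of this type.

**Lemma 4.** *If $\rho$ is small enough and $m$ is large enough, then $j_1+2D\le k$ and:*

*(a) $N(n_1+1,j_2)\ge e^{5\varepsilon/4}N(n_1,j_2)$ for $0\le n_1<j_1+2D$;*

*(b) $N(n_1,n_2)\le e^{\varepsilon|n_2-j_2|/2}N(n_1,j_2)$ for every type;*

*(c) $\binom k{n_1}\binom{k'}{n_2}\le e^{4\varepsilon d/5}\binom k{j_1}\binom{k'}{j_2}$ for every type.*

*Proof.* The first claim holds for large $m$ once $\alpha+2\rho<1$.

(a) In the stated range,
$$\frac{N(n_1+1,j_2)}{N(n_1,j_2)}=\frac{k-n_1}{n_1+1}\cdot\frac{n_1+j_2+1}{m-n_1-j_2}\ge\frac{k-j_1-2D}{j_1+2D}\cdot\frac{j_2}{m-j_2}.$$
As $m\to\infty$ and then $\rho\to0$, the right side tends to $((1-\alpha)/\alpha)^2=e^{3\varepsilon/2}$.

(b) The ratio
$$\frac{N(n_1,n_2+1)}{N(n_1,n_2)}=\frac{1+n_1/(n_2+1)}{1+(k-n_1)/(k'-n_2)}$$
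is nonincreasing in $n_2$. At $n_2\in\{j_2-1,j_2\}$ it equals $1+O(\rho)$ uniformly in $n_1$, so it lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. Each step away from $j_2$ therefore multiplies $N$ by at most $e^{\varepsilon/2}$.

(c) Ratios of consecutive binomial coefficients are nonincreasing. The ratios adjacent to $j_1$ tend to $e^{3\varepsilon/4}$, and those adjacent to $j_2$ tend to $e^{-3\varepsilon/4}$. Conclude as in (b). ∎

### B.2 One Cluster

Let $g(n_1)=N(n_1,j_2)e^{-\varepsilon|n_1-j_1|}$, and let its maximum $\Lambda$ be attained at $n_1=j_1+L$. By Lemma 4(a), $g$ grows by a factor of at least $e^{\varepsilon/4}$ at each step up to $j_1+2D$. Hence
$$L\ge2D\ge\rho^2m,\qquad g(n_1)\le e^{-\varepsilon D/4}\Lambda\ \text{ for }n_1\le j_1+D.\tag{6}$$
Define
$$f_J(x)=e^{-\varepsilon d(x,J)}/\Lambda,\qquad\ell(x)=\sum_Jf_J(x),\qquad\bar\ell=\mathbb E_x\,\ell(x),$$
where $x$ is uniform. Flipping one bit changes $d$ by one, so each $f_J$ is $\varepsilon$-smooth.

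Let $\mu_J$ be the distribution proportional to $f_J$. By Lemma 4(c), a type at distance $d$ has $\mu_J$-probability at most $e^{-\varepsilon d/5}$. Therefore
$$\mathbb E_{\mu_J}e^{\varepsilon d/10}\le A:=\Big(\sum_{i\in\mathbb Z}e^{-\varepsilon|i|/10}\Big)^2,\qquad\mu_J[d>R]\le Ae^{-\varepsilon R/10}\ \text{ for all }R\ge0.\tag{7}$$
By Lemma 4(b), every $x$, of weight $|x|$, satisfies
$$\ell(x)\le\sum_{n_1+n_2=|x|}\frac{g(n_1)}\Lambda\,e^{-\varepsilon|n_2-j_2|/2}\le B:=\sum_{i\in\mathbb Z}e^{-\varepsilon|i|/2}.\tag{8}$$

Split $\ell=\ell_{\rm near}+\ell_{\rm far}$ according to whether $d\le D$ or $d>D$. Using (6) in the sum (8) gives $\ell_{\rm near}\le Be^{-\varepsilon D/4}$ everywhere. By (7), $\mathbb E\,\ell_{\rm far}\le Ae^{-\varepsilon D/10}\bar\ell$. So for some constant $\zeta>0$ and all large $m$,
$$\mathbb E\,\ell^2=\mathbb E[\ell\,\ell_{\rm near}]+\mathbb E[\ell\,\ell_{\rm far}]\le2ABe^{-\varepsilon D/10}\,\bar\ell\le e^{-4\zeta m}\,\bar\ell.\tag{9}$$

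### B.3 Covering the Cube with Clusters

Set
$$W=B/\zeta,\qquad W'=W\,\frac{e^\varepsilon+1}{e^\varepsilon-1},\qquad Q=\left\lceil\frac{2W'}{\beta\bar\ell}\right\rceil,\qquad Z=Q\bar\ell .$$
Then $2W'/\beta\le Z\le2W'/\beta+B\le e^{\zeta m}$.

**Lemma 5.** *There are $w_1,\dots,w_Q\in\{0,1\}^m$ such that $h(s)=\sum_{u=1}^Q\ell(s\oplus w_u)$ satisfies $|h(s)-Z|\le W$ for every $s$.*

*Proof.* Choose the $w_u$ independently and uniformly. Fix $s$, and let $\lambda=\pm\zeta m/B$. Since $0\le\ell\le B$, we have $e^{\lambda\ell}\le1+\lambda\ell+\lambda^2e^{\zeta m}\ell^2$. By (9) and independence,
$$\mathbb E\,e^{\lambda(h(s)-Z)}\le\exp(\lambda^2e^{-3\zeta m}Z)\le\exp(\lambda^2e^{-2\zeta m})\le2 .$$
Markov's inequality gives $\mathbb P[|h(s)-Z|>W]\le4e^{-m}<2^{-m}$. A union bound over $s$ finishes the proof. ∎

### B.4 The Mechanism and the Audit

The outputs are the pairs $(u,J)$ and one extra symbol $\bot$. Define
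$$M(u,J\mid s)=\frac{f_J(s\oplus w_u)}{Z+W'},\qquad M(\bot\mid s)=\frac{Z+W'-h(s)}{Z+W'}.$$
Let $R=(10/\varepsilon)\log(2A/\beta)$. The audit rejects exactly when the output is a pair $(u,J)$ with $d(S\oplus w_u,J)\le R$.

**Privacy.** The probabilities sum to one, and each $M(u,J\mid\cdot)$ is $\varepsilon$-smooth. By Lemma 5, the numerator of $M(\bot\mid s)$ lies in $[W'-W,W'+W]$. These endpoints are positive and have ratio $e^\varepsilon$. Thus $M$ is $\varepsilon$-DP.

**Power.** Since $\mathbb E\,h(S)=Z$, the output $\bot$ has probability $W'/(Z+W')\le\beta/2$. Given the output $(u,J)$, the vector $S\oplus w_u$ has law $\mu_J$. By (7), the audit then fails to reject with probability at most $\beta/2$. So the power is at least $1-\beta$.

**Validity.** Let $M_0$ be any $\varepsilon_0$-DP mechanism with the same output set, and fix $u$. Let $G(n_1,n_2)$ be the average of $M_0(u,J\mid x\oplus w_u)$ over all pairs $(x,J)$ of type $(n_1,n_2)$. This average has two properties.

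First, $G(n_1,n_2)\,N(n_1,n_2)\le1$. Indeed, each $x$ of weight $n_1+n_2$ lies in exactly $N(n_1,n_2)$ such pairs, and these correspond to distinct outputs on the same input.

Second, the values of $G$ at adjacent types differ by a factor of at most $e^{\varepsilon_0}$. To see this, take a uniform pair of type $(n_1,n_2)$ and flip a uniformly chosen zero of $x$ inside $J$. The result is a uniform pair of type $(n_1+1,n_2)$, with the same $J$ and a neighboring input. The same argument outside $J$ handles $n_2$.

Since $N(j_1+L,j_2)=\Lambda e^{\varepsilon L}$, the two properties give
$$G(j_1,j_2)\le e^{\varepsilon_0L}\,G(j_1+L,j_2)\le e^{-\Delta L}/\Lambda .$$
So every type with $d\le R$ has
$$G\le e^{\varepsilon R-\Delta L}/\Lambda\le e^{2\varepsilon R-\Delta L}\cdot e^{-\varepsilon d}/\Lambda .$$
Summing over all pairs with $d\le R$ and dividing by $2^m$, the probability of a rejection with index $u$ is at most $e^{2\varepsilon R-\Delta L}\bar\ell$. Summing over $u$ and using (6),
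$$\mathrm{Pow}(\phi,M_0)\le Ze^{2\varepsilon R-\Delta L}\le\Big(\frac{2W'}\beta+B\Big)\Big(\frac{2A}\beta\Big)^{20}e^{-\rho^2m\Delta}.$$
Since $\beta\le1/4$ and $m\Delta\ge C\log(1/\beta)$, this is at most $\beta$ for $C$ large enough. This proves part (a).

**Conditionally Valid Audits Fail.** By Lemma 1, it suffices to find, for each posterior $\mu$ of $M$, an $\varepsilon_0$-smooth distribution $\nu$ with $\mu\le e^{C\Delta}\nu$. Take $\nu$ proportional to $\mu^{\varepsilon_0/\varepsilon}$.

For an output $(u,J)$, Jensen's inequality, (7) and $\Delta\le\varepsilon/10$ give
$$\mu/\nu=e^{-\Delta d}\,\mathbb E_{\mu_J}e^{\Delta d}\le A^{10\Delta/\varepsilon}.$$
For the output $\bot$, any two values of $\mu$ are within a factor $e^\varepsilon$. Hence any two values of $\mu/\nu$ are within a factor $e^\Delta$. The smallest is at most one, so $\mu\le e^\Delta\nu$. This proves part (b). ∎

## C Proof of Theorem 4

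Let $q=(e^{\varepsilon_0}-1)/(e^\varepsilon-1)$. Define $M_0$ to keep each input coordinate independently with probability $q$, resample it uniformly otherwise, and then run $M$.

Fix an output and a line. Averaging over the resampling of the other coordinates gives an $\varepsilon$-smooth vector $b$ on this line. The output probability under $M_0$ is $b^0_x=qb_x+(1-q)\bar b$, where $\bar b$ is the mean of $b$. For any two points $x,y$ of the line,
$$b^0_x-b^0_y=q(b_x-b_y)\le q(e^\varepsilon-1)\min_zb_z\le(e^{\varepsilon_0}-1)\,b^0_y .$$
So $M_0$ is $\varepsilon_0$-DP. With probability $q^m$ nothing is resampled, and hence $\beta\ge\mathrm{Pow}(\phi,M_0)\ge q^m\,\mathrm{Pow}(\phi,M)$. Finally,
$$\log(1/q)=\int_{\varepsilon_0}^{\varepsilon}\frac{dy}{1-e^{-y}}\le\frac\Delta{1-e^{-\varepsilon_0}}.\qquad∎$$

## D Limitations

Our lower bounds on the number of NIDs hold for every $\varepsilon$-DP mechanism, but the matching upper bounds use favorable ones. A given training algorithm may need many more NIDs. The mechanism attaining Corollary 1 depends on the candidate sets, as randomized response does. The mechanism of Theorem 3 is non-explicit, and we do not give an efficient implementation or optimize $C(\varepsilon)$. We do not know whether any practical training algorithm admits an audit at the rate $1/m$.
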